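# Exact Limits of Fine-tuning Diffusion Models: Mode Collapse at the Global Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-regularized fine-tuning and test-time sampling aim at the same reward-aligned distribution, yet fine-tuned diffusion models lose diversity where test-time samplers keep it. This is usually blamed on optimization. We prove that it can persist at the global optimum, for every architecture and training algorithm. For Gaussian random rewards in dimension $d$ and an isotropic pre-trained distribution, we determine the best objective value of a model holding $d^s$ bits about the reward, for every non-integer $s>1$. The value is the Thouless–Anderson–Palmer formula truncated at order $\lfloor s\rfloor$, and its maximizers determine the diversity of every near-optimal model. For arbitrary pre-trained distributions, we show that the value is a step function of $s$, that high-order reward can be gained only by losing diversity, and that Best-of-$N$ with subexponential $N$ does not help. For non-polynomial rewards and KL weights above an explicit threshold, no fine-tuned model of polynomial size matches a constant number of derivative queries at test time.

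## 1 Introduction

Aligning a diffusion model means raising a reward while staying close to the pre-trained distribution. The standard formulation penalizes KL divergence, and its solution is an exponential tilt of the pre-trained model. Fine-tuning methods store this solution in the weights (Fan et al., 2023; Uehara et al., 2024). Test-time methods consult the reward again for every sample.

Kim et al. (2025) found a sharp difference between the two. Their test-time sampler, DAS, raises the reward and keeps diversity. Fine-tuned models lose diversity even with KL regularization, although the target is the same. They trace this to the mode-seeking behavior of reverse KL training and to the pre-trained initialization. This leaves a basic question: could better training close the gap?

We show that in general it cannot. A fine-tuned model knows only as much about the reward as its weights hold. We treat this as a constraint on mutual information and solve the resulting problem exactly for Gaussian random rewards. With between $d^k$ and $d^{k+1}$ bits, the best strategy is to choose one center, memorize the order-$k$ Taylor expansion of the reward there, and sample around that center. Concentrating the samples makes the expansion more useful, so the objective itself can favor collapse.

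The paper makes three contributions.

- We give the exact optimal value of fine-tuning, and the diversity of all near-optimal models, for an isotropic pre-trained distribution (Theorems 1 and 2).
- For every pre-trained distribution, we prove a stepwise scaling law, a reward–diversity inequality, and a limit on what selection can add (Theorem 3).
- We derive a superpolynomial separation between fine-tuning and test-time alignment (Theorem 4).

## 2 Related Work

### 2.1 Fine-tuning and Mode Collapse

Soletskyi et al. (2024) analyze collapse along the gradient flow of variational inference for Gaussian mixtures. Closest in spirit to our work, Dymetman (2026) argues that with binary rewards a misspecified policy family and a small KL weight can favor concentrated policies. Our bounds cover all families of a given size and are attained. We know of no earlier result of this kind.

### 2.2 Test-time Methods

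Moitra et al. (2026) study which tilts can be sampled from a score oracle. Golowich et al. (2026) give finite-particle guarantees for Sequential Monte Carlo (SMC), and Dandapanthula and Boffi (2026) analyze reward hacking by plug-in guidance. These works do not bound what fine-tuning can achieve.

Our targets are Gibbs measures of spherical spin glasses. Huang et al. (2024) sample them in polynomial time under the temperature condition of Theorem 4. We need a dimension-free query count, so we analyze a simple variant of the Hessian methods of Subag (2021) and Davies et al. (2026). The new part of Theorem 4 is the bound on fine-tuning.

### 2.3 Mean-field Approximation

At $k=\infty$, our formula is the Thouless–Anderson–Palmer (TAP) formula of Subag (2018, Theorem 12), whose idea of uniform concentration over centers we use. At $k=1$ it is the naive mean-field value, studied through low-entropy decompositions by Eldan (2018, 2020), Austin (2019) and Jain et al. (2019). The intermediate levels, and their optimality under an information constraint, appear to be new. We also adapt the Gaussian smoothing of Aden-Ali (2025) and the chaos argument of Chatterjee (2009).

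## 3 Fine-tuning under an Information Budget

This section sets up the problem and states the results. All proofs are in Appendix C.

### 3.1 Problem Setup: Aligning with a Random Reward

**Rewards.** Let $\mathbb S$ and $\mathbb B$ be the sphere and ball of radius $\sqrt d$ in $\mathbb R^d$, and let $\sigma$ be uniform on $\mathbb S$. A sample is a point of $\mathbb S$, such as a normalized embedding. The reward is

$$r(x)=\sum_{p\ge2}c_p\,d^{-(p-1)/2}\langle G_p,x^{\otimes p}\rangle,\qquad c_p\ge0,\quad \sum_p2^pc_p<\infty,$$

where the tensors $G=(G_p)$ have independent standard Gaussian entries. Its covariance is $d\,\xi(\langle x,x'\rangle/d)$, where $\xi(t)=\sum_pc_p^2t^p$ is called the *mixture*. Covariances of this dot-product form arise from wide random networks on normalized inputs (Daniely et al., 2016).

**Objective.** The pre-trained distribution $p_{\rm pre}$ on $\mathbb S$ does not depend on $G$. Writing $\mu(f)=\int f\,d\mu$, we maximize

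$$J(\mu)=\tfrac1d\big[\mu(r)-\alpha\,\mathrm{KL}(\mu\|p_{\rm pre})\big].$$

For $\alpha>0$ the maximizer is $p_{\rm tar}\propto p_{\rm pre}e^{r/\alpha}$, and $J(p_{\rm tar})-J(\mu)=\alpha\,\mathrm{KL}(\mu\|p_{\rm tar})/d$. For $\alpha=0$, terms multiplied by $\alpha$ are dropped. Limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$. The symbol $|\cdot|$ denotes the Euclidean norm, also for tensors.

**Definition 1 (Fine-tuning scheme).** A *scheme* is a random variable $W$, jointly distributed with $G$, together with a distribution $\mu_w$ on $\mathbb S$ for each value $w$. It has *budget* $S$ if $I(G;W)\le S$. Let $V_d(S)$ be the supremum of $\mathbb EJ(\mu_W)$ over schemes with budget $S$. A sequence of schemes has *level* $k\ge1$ if
$$\mathbb E\big|\mathbb E[G\mid W]\big|^2\ll d^{k+1}.$$
Every sequence has level $\infty$.

Here $W$ is the trained weights, and $\mu_W$ is their output distribution. By Lemma 1, a budget $S\ll d^{k+1}$ implies level $k$. Level $k$ therefore covers all models whose trained weights fit in $o(d^{k+1})$ bits. By the same lemma it covers models of any size trained on $o(d^{k+1})$ exact reward values or $o(d^k)$ exact reward gradients. Computation is unrestricted.

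**Diversity.** We measure diversity by how poorly a set of prototypes summarizes the samples:

$$\mathrm{Div}_\eta(\mu)=\min_{\mathcal C\subset\mathbb B,\ \#\mathcal C\le e^{\eta d}}\ \frac1d\int\min_{c\in\mathcal C}|x-c|^2\,d\mu(x)\in[0,1].$$

The uniform distribution has $\mathrm{Div}_\eta\ge1-2\eta$. A value that stays bounded away from $1$ as $\eta\downarrow0$ means collapse around subexponentially many prototypes.

Finally, a distribution $\nu$ with mean $m$ is *$K$-sub-Gaussian* if $\nu(e^{\langle\theta,x-m\rangle})\le e^{K|\theta|^2/2}$ for all $\theta$.

### 3.2 Limitations of Fine-tuning

Take $p_{\rm pre}=\sigma$. This also covers the image of $\sigma$ under an injective deterministic sampler, if reward and diversity are expressed in the initial noise.

For a mixture $\zeta$ with reward $r_\zeta$, let

$$F_\alpha(\zeta)=\lim_{d\to\infty}\tfrac1d\,\mathbb E\sup_\nu\big\{\nu(r_\zeta)-\alpha\,\mathrm{KL}(\nu\|\sigma)\big\}.$$

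This limit is given by the Crisanti–Sommers formula (Appendix B). For $q\in[0,1]$ define

$$\xi_{q,k}(t)=\sum_{j=2}^k\frac{\xi^{(j)}(q)}{j!}(1-q)^jt^j,\qquad
\Psi_k(q)=F_0\big(\xi(q\,\cdot)\big)+\frac\alpha2\log(1-q)+F_\alpha(\xi_{q,k}).\tag{1}$$

The first term is the reward of the best center of squared norm $qd$. The second is the KL cost of concentrating around it. The third is the value of the Taylor terms of orders $2,\dots,k$ at that center.

**Theorem 1 (Optimal Value of Fine-tuning).** *Let $p_{\rm pre}=\sigma$, $\alpha>0$ and $k\ge1$. If $d^k\log d\ll S\ll d^{k+1}$, then*
$$\lim_{d\to\infty}V_d(S)=\max_{0\le q<1}\Psi_k(q).$$
*Every sequence of schemes of level $k$ satisfies $\limsup\mathbb EJ(\mu_W)\le\max\Psi_k$.*

**Theorem 2 (Diversity of Near-optimal Models).** *Let $p_{\rm pre}=\sigma$, $\alpha>0$ and $1\le k\le\infty$. Let $q_-$ and $q_+$ be the smallest and largest maximizers of $\Psi_k$. For every $\delta>0$ there is $\varepsilon>0$ with the following property. If schemes of level $k$ satisfy $\liminf\mathbb EJ(\mu_W)\ge\max\Psi_k-\varepsilon$, then for each fixed $\eta\in(0,\varepsilon]$ and all large $d$,*
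$$1-q_+-\delta\ \le\ \mathbb E\,\mathrm{Div}_\eta(\mu_W)\ \le\ 1-q_-+\delta.$$

Thus, when $q_->0$, every model that nearly solves its training problem collapses.

The upper bound rests on two facts. Every distribution on $\mathbb S$ is a mixture of sub-Gaussian pieces whose label has small entropy (Lemma 2). On each piece, a scheme of level $k$ gains nothing from Taylor terms of order above $k$ (Lemmas 3 and 4).

### 3.3 Arbitrary Pre-trained Models

Neither fact involves $p_{\rm pre}$. Let $\Phi_k$ be the least nondecreasing concave function on $[0,1]$ that dominates $\Psi_k$ at $\alpha=0$.

**Theorem 3 (General Limits).** *Let $p_{\rm pre}$ be any sequence of distributions on $\mathbb S$, and let $\alpha\ge0$ and $k\ge1$.*

*(a) Stepwise scaling. If $d^k\log d\ll S,S'\ll d^{k+1}$, then $V_d(S)-V_d(S')\to0$.*

*(b) Reward against diversity. For schemes of level $k$ and every $\eta>0$,*
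$$\tfrac1d\,\mathbb E\,\mu_W(r)\le\Phi_k\big(1-\mathbb E\,\mathrm{Div}_\eta(\mu_W)\big)+o(1).$$
*If $c_p=0$ for all $p\le k$, then $\Phi_k(v)\le(1+\sqrt k)\sqrt{\xi'(1)\,v}$.*

*(c) Selection. Let $W$ have budget $S>0$. If a distribution $\mu_{W,G}$ satisfies $\mathbb E\,\mathrm{KL}(\mu_{W,G}\|\mu_W)\le b$ with $b>0$, then*
$$\mathbb EJ(\mu_{W,G})\le V_d(2S+b)+2\sqrt{\xi(1)\,b/d}.$$

Best-of-$N$ has density at most $N$ relative to $\mu_W$, so (c) applies with $b=\log N$. SMC with $N$ particles, $T$ steps and the model's own transitions as proposals has $b=(T+1)\log N$, by a union bound over ancestral indices. By (a), neither improves the limiting value when $b\ll d$. Proposals that use reward gradients, as in DAS, are not subject to this density bound.

For a well-spread pre-trained model and a large enough KL weight, the target does not face the trade-off in (b).

**Proposition 1 (The Target Keeps Diversity).** *Suppose $p_{\rm pre}$ is $K$-sub-Gaussian with mean zero and $\alpha^2>2K\xi(1)$. Then $\mathbb E\,p_{\rm tar}(r)/d\to\xi(1)/\alpha$ and $\mathbb E\,\mathrm{Div}_\eta(p_{\rm tar})\ge1-C\sqrt\eta-o(1)$, where $C$ depends only on $K,\alpha,\xi$.*

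### 3.4 Separation from Test-time Sampling

Let $\alpha_\xi=\max_{q\in[0,1]}(1-q)\sqrt{\xi''(q)}$.

**Theorem 4 (Separation).** *Let $p_{\rm pre}=\sigma$ and $\alpha>\alpha_\xi$. Then $\mathbb EJ(p_{\rm tar})\to\xi(1)/(2\alpha)$, and the last term of $\Psi_k$ equals $\xi_{q,k}(1)/(2\alpha)$. Moreover:*

*(a) For every $\varepsilon>0$, Algorithm 1 has an output law $\mu$ with $\mathbb E\,\mathrm{KL}(\mu\|p_{\rm tar})\le\varepsilon d$ for large $d$. It needs no training, and its number of Hessian–vector products of $r$ does not depend on $d$.*

*(b) The only maximizer of $\Psi_\infty$ is $0$. Hence the target and this sampler have diversity arbitrarily close to $1$ in the sense of Theorem 2.*

*(c) If $c_p>0$ for some $p>k$, there is $c>0$ such that all schemes of level $k$ have $\mathbb E\,\mathrm{KL}(\mu_W\|p_{\rm tar})\ge cd$ for large $d$.*

For a reward of degree $D$, one Hessian–vector product costs $D$ gradient evaluations, by interpolation. Reaching KL error $o(d)$ by fine-tuning needs $\Omega(d^D)$ bits, the order of the number of coefficients of $r$. If infinitely many $c_p$ are positive, no polynomial budget suffices.

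## 4 Examples

**Pure rewards.** Let $\xi(t)=t^p$ with $p\ge3$, and let $k<p$. Then $\Psi_k(0)=0$, which leaves two cases. If $\max\Psi_k=0$, no scheme of level $k$ improves on the pre-trained model. Otherwise $q_->0$, and every near-optimal scheme collapses.

Here $\alpha_\xi^2=4(1-1/p)(1-2/p)^{p-2}<1$, and for $\alpha\ge1$ we have $\Psi_{p-1}'(0)=p/(2\alpha)-\alpha/2$. So for all $1\le\alpha<\sqrt p$, the optimal model of level $p-1$ collapses while the target has full diversity.

**Cubic rewards.** For $p=3$ and $\alpha>\sqrt{8/9}$,

$$\Psi_1(q)=e_3\,q^{3/2}+\frac\alpha2\log(1-q),\qquad\Psi_2(q)=\Psi_1(q)+\frac3{2\alpha}\,q(1-q)^2,$$

where $e_3=F_0(t^3)\approx1.657$ (Auffinger et al., 2013). Applying Theorem 1 at nearby values of $\alpha$ shows that asymptotically optimal schemes have $\mathbb E\,\mathrm{KL}/d\to-\partial_\alpha\max\Psi_k$ whenever this derivative exists. This also determines their reward.

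| $\alpha$ | Method | $J$ | Reward$/d$ | KL$/d$ | Diversity |
|---|---|---|---|---|---|
| 1 | Target | 0.500 | 1.00 | 0.50 | 1 |
| 1 | Optimal fine-tuning, $2<s<3$ | 0.464 | 1.13 | 0.67 | 0.32 |
| 1 | Optimal fine-tuning, $1<s<2$ | 0.385 | 1.12 | 0.74 | 0.23 |
| 3 | Target | 0.167 | 0.33 | 0.06 | 1 |
| 3 | Optimal fine-tuning, $s<3$ | 0 | 0 | 0 | 1 |

**Table 1: Limits for a cubic reward and budget $d^s$.** Entries are numerical evaluations of the formulas. KL is relative to $p_{\rm pre}$, and diversity is taken as $\eta\downarrow0$.

At $\alpha=1$, the optimal fine-tuned model overshoots the target's reward, moves further from the pre-trained model, and loses most of its diversity. At $\alpha=3$ it keeps its diversity and gains nothing.

## 5 Conclusions

A model that cannot hold its reward may do best by collapsing onto a region where a short description of the reward is enough. We determined when this happens and what it costs. Reward derivatives at test time can remove the constraint, which gives a reason for the advantage observed by Kim et al. (2025) that does not depend on the optimizer.

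The results are asymptotic and concern Gaussian rewards, and the explicit formula needs an isotropic pre-trained distribution. The optimal schemes need not be efficiently trainable. We do not analyze the particular proposal of DAS or generalization to unseen rewards. The boundary budgets $S\asymp d^k$ remain open.

## Reproducibility Statement

Appendix A gives the sampler, Appendix B lists the standard facts used, and Appendix C contains the proofs. Table 1 requires only maximizing the two displayed functions.

## A Pseudocode

For $\alpha>\alpha_\xi$, set

$$\rho(q)=\frac{(1-q)\sqrt{\xi''(q)}}\alpha,\qquad w(q)=1+\int_0^q\frac{1-\rho(t)^2}{(1-t)^2}\,dt,\qquad f_q(\lambda)=\frac{\sqrt{1-\rho(q)^2}}{1-(1-q)\lambda/\alpha+\rho(q)^2}.$$

Let $\mathrm{sc}_q$ be the semicircle law of variance $\xi''(q)$, and let $\Pi$ be the projection onto $\mathbb B$.

**Algorithm 1: Test-time sampler**

1. Choose $\bar q<1$ and $n$. Set $\Delta=\bar q/n$, $q_i=i\Delta$ and $M_0=0$.
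2. Choose polynomials $\hat f_i$ that approximate $f_{q_i}$ uniformly on the support of $\mathrm{sc}_{q_i}$ and satisfy $\mathrm{sc}_{q_i}(\hat f_i^2)=1$.
3. For $i=0,\dots,n-1$, draw $g_i\sim\mathcal N(0,I)$ and set $M_{i+1}=M_i+\sqrt\Delta\,\hat f_i\big(\nabla^2r(\Pi M_i)\big)g_i$.
4. Draw $g_n\sim\mathcal N(0,I)$, set $Y=M_n+w(\bar q)^{-1/2}g_n$, and return $\sqrt d\,Y/|Y|$.

## B Background on Gaussian Rewards

**(B1) Free energy.** For polynomial mixtures, the limit $F_\alpha$ exists for $\alpha>0$ (Talagrand, 2006; Chen, 2013) and for $\alpha=0$ (Chen and Sen, 2017). We use only its existence.

The Sudakov–Fernique inequality gives $\mathbb E\max_{\mathbb S}r_\zeta\le d\sqrt{\zeta'(1)}$. Hence the limit extends to all our mixtures, with
$$0\le F_\alpha(\zeta+\zeta_1)-F_\alpha(\zeta)\le\sqrt{\zeta_1'(1)}.$$
The same bound makes the finite-$d$ expectations equicontinuous in the coefficients. Convergence is therefore uniform over bounded families of mixtures of bounded degree.

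**(B2) Tensor norms.** For a tensor $A$ and a partition $\mathcal P$ of its slots, let
$$\|A\|_{\mathcal P}=\sup\Big\{\Big\langle A,\bigotimes_{B\in\mathcal P}U_B\Big\rangle:\ |U_B|\le1\Big\},$$
as in Latała (2006). Let $b(\mathcal P)$ be the largest block size. Suppose $r$ has degree $D$, and put
$$L=L(G)=1+\max_{p\le D,\ \mathcal P}d^{-b(\mathcal P)/2}\|G_p\|_{\mathcal P}.$$
A union bound over a net of size $\exp O(d^{b(\mathcal P)})$ shows that every moment of $L$ is bounded uniformly in $d$. The function $L$ is convex. For $|m|\le3\sqrt d$ and $j\ge1$, contracting with $m$ gives

$$\|\nabla^jr(m)\|_{\mathcal P}\le CL\,d^{(b(\mathcal P)+1-j)/2},\qquad|\nabla^jr(m)|\le Cd^{(1-j)/2}|G|.\tag{2}$$

Write $A[y^l]$ for $A$ contracted with $l$ copies of $y$. For $j\ge0$ and $|m|,|y|\le3\sqrt d$, the function $\nabla^jr(m)[y^j]$ is bounded by $CLd$ and is $CL\sqrt d$-Lipschitz.

**(B3) Expansion at a fixed point.** Fix a unit vector $u$ and let $m=\sqrt{qd}\,u$. For unit vectors $\omega\perp u$, put
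$$h_j(\omega)=\tfrac1{j!}\nabla^jr(m)\big[(\sqrt{(1-q)d}\,\omega)^j\big].$$
Expanding the covariance of $r$ shows that the $h_j$ are independent Gaussian fields with covariances $d\,\xi^{(j)}(q)(1-q)^j\langle\omega,\omega'\rangle^j/j!$. Thus $h_2+\dots+h_k$ has covariance $d\,\xi_{q,k}(\langle\omega,\omega'\rangle)$.

Write $x=\sqrt d\,(su+\sqrt{1-s^2}\,\omega)$. Under $\sigma$, the variables $s$ and $\omega$ are independent. The law $\sigma_u$ of $\omega$ is uniform, and $s$ has density $e^{O(\log d)}(1-s^2)^{(d-3)/2}$.

**(B4) Information bound** (cf. Russo and Zou, 2016). If $y$ is centered and $K$-sub-Gaussian, then $\mathbb E|\mathbb E[y\mid Z]|^2\le2K\,I(y;Z)$ for every $Z$. To see this, apply the Donsker–Varadhan inequality to $\langle\theta,y\rangle$ for each value of $Z$, with $\theta=\mathbb E[y\mid Z]/K$.

## C Proofs

### C.1 Conventions

**Reduction to polynomials.** Truncating $r$ at degree $D$ changes $\mathbb EJ$ by at most $2\sum_{p>D}\sqrt p\,c_p$, uniformly over schemes. It preserves budgets and levels. Conversely, a scheme for the truncated reward is a scheme for $r$ with the same budget. By (B1), the change in $\Psi_k$ tends to zero uniformly in $q$ and $k$ as $D\to\infty$.

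It therefore suffices to prove Propositions 2 and 3 and Theorem 3(a) for a reward of degree $D$. We assume this in their proofs and in Lemmas 4–6, where $k=\infty$ means $k=D$. Constants $C$ may depend on all fixed parameters, but not on $d$.

**Cells.** Fix a partition of $\mathbb B$ into $\exp O(d\log d)$ cells of diameter at most $1$.

**Rounding.** Let $P$ be a polynomial of degree at most $k$ in a unit vector, with coefficients bounded by $CLd$. Obtain $\hat P$ by clipping the coefficients to $[-d^2,d^2]$ and rounding them to multiples of $d^{-k}$. Then $\hat P$ takes $O(d^k\log d)$ bits, and
$$\|\hat P-P\|_\infty\le C+Cd^{k+1}L\,\mathbf 1\{CL>d\}.$$
The right side has bounded expectation.

### C.2 Lemmas

**Lemma 1.** *Let $\bar G=\mathbb E[G\mid W]$. Then $\mathbb E|\bar G|^2\le2I(G;W)$. If $W$ is computed from independent randomness and $n$ adaptively chosen linear functionals of $G$, then $\mathbb E|\bar G|^2\le n$.*

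*Proof.* The first claim is (B4), applied to finitely many coordinates and then passed to the limit. For the second, orthonormalize the queries as $e_1,e_2,\dots$, dropping redundant ones. Each $\langle G,e_i\rangle$ is standard Gaussian given the past. Given all answers and the randomness, the mean of $G$ is $\sum_i\langle G,e_i\rangle e_i$. Jensen's inequality finishes the proof. ∎

**Lemma 2 (Sub-Gaussian Decomposition).** *For every $K>0$, every distribution $\mu$ on $\mathbb B$ is a mixture $\sum_{z\ge1}w_z\nu_z$ of $K$-sub-Gaussian distributions. The label $Z\sim w$ satisfies $\mathbb EZ\le e^{d/2K}$ and $H(Z)\le1+d/(2K)$.*

*Proof.* For a nonzero finite measure $\lambda$ on $\mathbb B$, let
$$\phi(m)=\int e^{-|x-m|^2/2K}\,d\lambda(x).$$
Let $m$ be the lexicographically first maximizer of $\phi$ on $\mathbb R^d$. Let $\nu$ be the normalization of $e^{-|x-m|^2/2K}\lambda$. For every $\theta$,

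$$\nu\big(e^{\langle\theta,x-m\rangle}\big)\,e^{-K|\theta|^2/2}=\frac{\phi(m+K\theta)}{\phi(m)}\le1.$$

So $\nu$ has mean $m$ and is $K$-sub-Gaussian. Also $\phi(m)\nu\le\lambda$, and $\phi(m)\ge\phi(0)\ge e^{-d/2K}\lambda(\mathbb B)$.

Start from $\lambda=\mu$, subtract $\phi(m)\nu$, and repeat. After $n$ steps the remaining mass is at most $(1-e^{-d/2K})^n$, which bounds $\mathbb EZ$. Comparison with a geometric law gives $H(Z)\le1+\log\mathbb EZ$. ∎

**Lemma 3 (Small Tensors Have Small Means).** *Fix $j\ge2$, $K$ and $L_0$. For each $d$, let $A$ be a symmetric $j$-tensor on $\mathbb R^d$ with*
$$\|A\|_{\mathcal P}\le L_0\,d^{(b(\mathcal P)+1-j)/2}\ \text{ for all }\mathcal P,\qquad|A|=o(\sqrt d).$$
*Let $y$ be centered and $K$-sub-Gaussian with $|y|\le2\sqrt d$. Then $\mathbb EA[y^j]=o(d)$.*

*Proof.* We first adapt the smoothing argument of Aden-Ali (2025). Let $B$ be a multilinear form, and let $z_1,\dots,z_n$ be random vectors in Euclidean spaces. They may depend on $y$ in any way, subject to $\sum_i|z_i|^2\le Cd$.

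Put $\tilde z_i=z_i+\tau g_i$, with independent standard Gaussians $g_i$ and $\tau\ge1$. Then $I(y;\tilde z)\le I(z;\tilde z)\le Cd/\tau^2$. By multilinearity,
$$\mathbb EB[y,z]=\mathbb EB[y,\tilde z]=\mathbb E\big\langle\mathbb E[y\mid\tilde z],\,B[\,\cdot\,,\tilde z]\big\rangle.$$
Apply Cauchy–Schwarz and (B4), and expand $B[\,\cdot\,,\tilde z]$ into its orthogonal terms. This gives

$$\big(\mathbb EB[y,z]\big)^2\le\frac{Cd}{\tau^2}\sum_{I\subseteq[n]}\tau^{2(n-\#I)}\,\mathbb E|B[z_I]|^2,\tag{3}$$

where $B[z_I]$ is contracted only with the $z_i$ for $i\in I$.

Let $a_l=\mathbb E|A[y^l]|^2/d$. The norm hypothesis gives $|A[y^l]|\le C\sqrt d$ for $l\le j-1$. We show by induction that $a_l\to0$ for $l\le j-2$. The case $l=0$ is assumed.

For $1\le l\le j-2$, put $U=A[y^l]$, a tensor of order $j-l\ge2$. Then $d\,a_l=\mathbb EA[y,y^{l-1},U]$. Apply (3) with $n=l$ and $z=(y,\dots,y,U)$.

- A set $I$ that omits $U$ contributes $\mathbb E|B[z_I]|^2=d\,a_i$ for some $i<l$.
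- Suppose $I$ contains $U$ and $i$ copies of $y$. Use the partition with $i$ singletons and two blocks of sizes $l-i$ and $j-l$. It gives
$$|A[y^i,U]|\le C\,d^{(\max(l-i,\,j-l)+1-j)/2}\,d^{(i+1)/2}=C\,d^{\,1-\min(l-i,\,j-l)/2}.$$
This is at most $C\sqrt d$ when $I=[n]$, and at most $C$ otherwise.

Therefore
$$a_l^2\le C\tau^{-2}+C\tau^{2l}\Big(d^{-1}+\max_{i<l}a_i\Big).$$
Letting $d\to\infty$ and then $\tau\to\infty$ completes the induction.

Finally, (3) with $n=j-1$ and every $z_i=y$ gives
$$\big(\mathbb EA[y^j]/d\big)^2\le C\tau^{-2}a_{j-1}+C\tau^{2j}\max_{i\le j-2}a_i.$$
The same two limits prove the lemma. ∎

Let $T_m$ denote the Taylor polynomial of $r$ of order $k$ at $m$.

**Lemma 4 (Only the Taylor Polynomial Counts).** *Suppose $(W,\nu_W)$ has level $k$ and each $\nu_W$ is $K$-sub-Gaussian, with mean $M$. Then $\mathbb E\,\nu_W(r)=\mathbb E\,\nu_W(T_M)+o(d)$.*

*Proof.* Given $W$, both integrals are linear in $G$. We may therefore replace $r$ by the polynomial $\bar r$ with coefficients $\bar G$. The difference becomes
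$$\sum_{j=k+1}^D\tfrac1{j!}\,\nu_W\big(\nabla^j\bar r(M)[(x-M)^j]\big).$$
By convexity, $L(\bar G)$ has bounded moments. By (2) and the level assumption, $|\nabla^j\bar r(M)|/\sqrt d\to0$ in probability for $j>k$. Lemma 3, applied conditionally on $W$, shows that the difference divided by $d$ tends to zero in probability. It is bounded by $CL(\bar G)$, so it also tends to zero in mean. ∎

Let $\Psi_k^\delta$ be $\Psi_k$ with $\log(1-q+\delta)$ in place of $\log(1-q)$.

**Lemma 5 (Value of One Piece).** *Fix $\alpha\ge0$, $K$ and $\delta>0$. Let $\nu$ range over the $K$-sub-Gaussian distributions on $\mathbb S$, and let $m$ be its mean. Then*
$$\mathbb E\sup_\nu\Big(\tfrac1d\big[\nu(T_m)-\alpha\,\mathrm{KL}(\nu\|\sigma)\big]-\Psi_k^\delta(|m|^2/d)\Big)_+\to0.$$

*Proof.* The linear Taylor term has mean zero. So $\nu(T_m)=r(m)+\nu(P_m(y))$, where $y=x-m$ and $P_m(y)=\sum_{j=2}^k\nabla^jr(m)[y^j]/j!$.

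Apply (B1) and Gaussian concentration on a fixed finite grid of radii, and use (B2) between them. Refining the grid gives
$$\mathbb E\sup_{m\in\mathbb B}\Big(r(m)/d-F_0\big(\xi(\tfrac{|m|^2}d\,\cdot)\big)\Big)_+\to0.$$

For a cell $\mathcal A$, let $\Lambda_{\mathcal A}$ be the supremum of $\nu(P_m(y))-\alpha\,\mathrm{KL}(\nu\|\sigma)$ over those $\nu$ with $m\in\mathcal A$. Discard the cells where this is $-\infty$; they do not depend on $G$.

*Concentration.* The variable $\Lambda_{\mathcal A}$ is a supremum of affine functions of $G$. With $y'$ an independent copy of $y$, their squared gradients are at most
$$C\sum_{j=2}^kd^{1-j}\,|\mathbb E_\nu y^{\otimes j}|^2=C\sum_{j=2}^kd^{1-j}\,\mathbb E_\nu\langle y,y'\rangle^j\le C,$$
because $\langle y,y'\rangle$ is centered and $4Kd$-sub-Gaussian. Hence $\mathbb E\max_{\mathcal A}|\Lambda_{\mathcal A}-\mathbb E\Lambda_{\mathcal A}|=O(\sqrt{d\log d})$.

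*Mean.* Fix $m_0=\sqrt{q_0d}\,u\in\mathcal A$ and use the notation of (B3) at $m_0$, with $h=h_2+\dots+h_k$. Sub-Gaussianity gives $\mathbb E_\nu|s-\sqrt{q_0}|\le Cd^{-1/2}$, and so $\mathbb E_\nu|y-\sqrt{(1-q_0)d}\,\omega|\le Cd^{1/4}$. By (B2),
$$\nu(P_m(y))\le\mathbb E_\nu h(\omega)+CLd^{3/4}.$$

Since $s$ and $\omega$ are independent under $\sigma$, the divergence $\mathrm{KL}(\nu\|\sigma)$ is at least the sum of the two marginal divergences. The differential entropy of $s$ is at most $\log2$. By Jensen's inequality, for large $d$ the divergence of $s$ is at least
$$-\tfrac{d-3}2\log\big(1-(\mathbb E_\nu s)^2\big)-O(\log d)\ \ge\ -\tfrac d2\log(1-q_0+\delta)-O(\log d).$$
Taking the supremum over the law of $\omega$ and using (B1) and (B3),
$$\mathbb E\Lambda_{\mathcal A}/d\le F_\alpha(\xi_{q_0,k})+\tfrac\alpha2\log(1-q_0+\delta)+o(1),$$
uniformly over cells. Uniform continuity in $q_0$ completes the proof. ∎

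**Lemma 6 (Spread Near-optimizers).** *Let $h=h_2+\dots+h_k$ be as in (B3), and let $\alpha,\varepsilon>0$. There is $c\in(0,1)$ such that the class $\mathcal N=\{\nu:\nu^{\otimes2}(\langle\omega,\omega'\rangle^2)\le d^{-c}\}$ satisfies*
$$\mathbb E\sup_{\nu\in\mathcal N}\big\{\nu(h)-\alpha\,\mathrm{KL}(\nu\|\sigma_u)\big\}\ge d\,\big(F_\alpha(\xi_{q,k})-\varepsilon\big)-o(d).$$

*Proof.* We follow the method of Chatterjee (2009). Put $\zeta=\xi_{q,k}$. If $\zeta=0$, take $\nu=\sigma_u$. Otherwise let $\pi_h\propto e^{h/\alpha}\sigma_u$.

Take two copies $h,\tilde h$ with correlation $t$. Draw $\omega^1,\omega^2$ from $\pi_h$ and $\tilde\omega^1,\tilde\omega^2$ from $\pi_{\tilde h}$, independently given the fields. Write $R_{ab}=\langle\omega^a,\tilde\omega^b\rangle$, and let $\mathbb E_t$ denote the overall expectation. For $f=e^{\lambda dR_{11}^2}$ with $\lambda\ge0$, Gaussian integration by parts gives

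$$\partial_t\mathbb E_tf=\frac d{\alpha^2}\,\mathbb E_t\Big[f\big(\zeta(R_{11})-\zeta(R_{12})-\zeta(R_{21})+\zeta(R_{22})\big)\Big]\le\frac{4d\,\zeta(1)}{\alpha^2}\,\mathbb E_t[fR_{11}^2].$$

The inequality uses $|\zeta(R)|\le\zeta(1)R^2$. It also uses Hölder's inequality on each term of the series for $f$, since all $R_{ab}$ have the same law.

It follows that $\mathbb E_t\exp\big((\frac14-4t\zeta(1)/\alpha^2)\,dR_{11}^2\big)$ is nonincreasing while its coefficient is positive. At $t=0$ the two points are independent and uniform, so this expectation is bounded. Thus $\phi(t)=\mathbb E_tR_{11}^2$ is $O(1/d)$ at some fixed $t_0\in(0,1)$.

Now $\phi(t)=\mathbb E\langle\pi_h(\omega\omega^\top),\pi_{\tilde h}(\omega\omega^\top)\rangle$. By the Hermite expansion, it is a power series in $t$ with nonnegative coefficients, and $\phi(1)\le1$. Hölder's inequality gives $\phi(t_0^\theta)\le\phi(t_0)^\theta$ for $\theta\in(0,1)$. So for each fixed $t<1$ there is $c\in(0,1)$ with $\phi(t)=O(d^{-2c})$.

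Let $\nu$ be the average of $\pi_{\sqrt t\,h+\sqrt{1-t}\,h'}$ over an independent copy $h'$. Then $\mathbb E\,\nu^{\otimes2}(\langle\omega,\omega'\rangle^2)=\phi(t)$, so $\nu\in\mathcal N$ with probability $1-o(1)$. Convexity of KL and (B1) give
$$\mathbb E\big[\nu(h)-\alpha\,\mathrm{KL}(\nu\|\sigma_u)\big]\ge dF_\alpha(\zeta)-Cd\sqrt{1-t}-o(d),$$
with $C$ independent of $t$. When $\nu\notin\mathcal N$, use $\sigma_u\in\mathcal N$ instead. This loses at most $2\|h\|_\infty$ on that event, which is $o(d)$ in expectation. Choose $t$ close to $1$. ∎

### C.3 Proof of Theorem 1

Fix a scheme and $\eta>0$. Given $W$, we split $\mu_W$ in one of two ways.

- **(A)** Apply Lemma 2 with $K=1/\eta$.
- **(B)** First condition on the nearest point of an optimal set $\mathcal C$ in $\mathrm{Div}_\eta(\mu_W)$. Then apply Lemma 2 with $K=1/\eta$ to each part.

Draw the resulting label $Z$ independently of $G$ given $W$. Let $\nu$ be its piece, $M$ the mean of $\nu$, and $Q=|M|^2/d$. Then $((W,Z),\nu)$ is a scheme with the same $\bar G$, and $H(Z\mid W)\le1+\frac32\eta d$. The average divergence of the pieces exceeds that of their mixture by at most the entropy of the label. Hence

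$$\mathbb EJ(\mu_W)\le\mathbb EJ(\nu)+2\alpha\eta+o(1).\tag{4}$$

**Proposition 2 (Upper Bound).** *Suppose $p_{\rm pre}=\sigma$ or $\alpha=0$, and put $\psi=\max(\Psi_k,-1)$. For schemes of level $k$ and either splitting,*
$$\mathbb EJ(\mu_W)\le\mathbb E\psi(Q)+2\alpha\eta+o(1).$$

*Proof.* Lemmas 4 and 5 give $\mathbb EJ(\nu)\le\mathbb E\Psi_k^\delta(Q)+o(1)$. The function $\psi$ is continuous on $[0,1]$. By Dini's theorem, $\max(\Psi_k^\delta,-1)$ converges uniformly to $\psi$ as $\delta\downarrow0$. Now use (4). ∎

**Proposition 3 (Attainment).** *Let $p_{\rm pre}=\sigma$, $\alpha,\varepsilon>0$, $q<1$ and $k\le\infty$. There are schemes with $\mathbb EJ(\mu_W)\ge\Psi_k(q)-\varepsilon-o(1)$. For finite $k$, their weights take $O(d^k\log d)$ bits.*

*Proof.* Let $\mathcal U$ be a $1/d$-net of unit vectors, of size $\exp O(d\log d)$. For $u\in\mathcal U$ put $m_u=\sqrt{qd}\,u$. By (B3),
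$$r\big(m_u+\sqrt{(1-q)d}\,\omega\big)=r(m_u)+h^u(\omega)+\ell^u(\omega),$$
where $h^u=h_2+\dots+h_k$ and $\ell^u=h_1+\sum_{j>k}h_j$ are independent.

Let $\Lambda_u$ be the supremum in Lemma 6 for $h^u$. Using only $u$ and the rounded polynomial $\hat h^u$, choose $\nu_u\in\mathcal N$ that maximizes $\nu(\hat h^u)-\alpha\,\mathrm{KL}(\nu\|\sigma_u)$ to within $1$. Then
$$\nu_u(h^u)-\alpha\,\mathrm{KL}(\nu_u\|\sigma_u)\ge\Lambda_u-1-2\|\hat h^u-h^u\|_\infty.$$

For fixed $\nu\in\mathcal N$, the variance of $\nu(h^u)$ is at most $Cd^{1-c}$. So $\Lambda_u$ is $Cd^{1-c}$-sub-Gaussian. Given $h^u$, the variable $\nu_u(\ell^u)$ is a centered Gaussian with variance at most $Cd\,\nu_u^{\otimes2}(|\langle\omega,\omega'\rangle|)\le Cd^{1-c/2}$. A union bound gives
$$\mathbb E\max_{u\in\mathcal U}\big(|\Lambda_u-\mathbb E\Lambda_u|+|\nu_u(\ell^u)|\big)=O\big(d^{1-c/4}\sqrt{\log d}\big)=o(d).$$

We may therefore choose $u$ after seeing $G$. Take the $u$ that maximizes $r(m_u)$, so that $\mathbb E\,r(m_u)=dF_0(\xi(q\,\cdot))+o(d)$. Set $W=(u,\hat h^u)$.

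To sample, draw $\omega\sim\nu_u$. Independently, draw $s$ from its law under $\sigma$ conditioned on $[\sqrt q,\sqrt q+1/d]$. Output $\sqrt d\,(su+\sqrt{1-s^2}\,\omega)$. The variable $s$ adds $-\frac d2\log(1-q)+O(\log d)$ to the divergence and changes the reward by $O(L)$. Adding the terms and using Lemma 6 proves the claim. ∎

Since $\Psi_k(0)\ge0$, the functions $\psi$ and $\Psi_k$ have the same maximum and maximizers. Letting $\eta\downarrow0$ in Proposition 2 and $\varepsilon\downarrow0$ in Proposition 3 proves Theorem 1. ∎

### C.4 Proof of Theorem 2

For $X\sim\nu$ we have $\mathbb E|X-M|^2/d=1-\mathbb EQ$.

In splitting (A), use the means of the first $\lfloor e^{\eta d}\rfloor$ pieces as prototypes. By Markov's inequality, the other pieces have mass at most $e^{-\eta d/2}$. Hence

$$\mathbb E\,\mathrm{Div}_\eta(\mu_W)\le1-\mathbb EQ+o(1).\tag{5}$$

In splitting (B), the nearest prototype is determined by $(W,Z)$. The conditional mean minimizes squared error, so $\mathbb E\,\mathrm{Div}_\eta(\mu_W)\ge1-\mathbb EQ$.

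Outside $(q_--\delta/2,\,q_++\delta/2)$ we have $\psi\le\max\psi-\gamma$ for some $\gamma>0$. For either splitting, Proposition 2 shows that $Q$ lies outside this interval with probability at most $(1+2\alpha)\varepsilon/\gamma+o(1)$. Choose $\varepsilon$ so that this is eventually below $\delta/4$. Both bounds follow. ∎

### C.5 Proofs of Theorem 3 and Proposition 1

**Theorem 3(a).** Take schemes that attain $V_d(S)-o(1)$ and apply splitting (A). Let $W'$ consist of the cell containing $M$ and the rounding $\hat T$ of $T_M$, viewed as a polynomial in $x/\sqrt d$. This takes $O(d^k\log d)$ bits. So $W'$ has level $k$, and budget $S'$ for large $d$.

Using only $W'$, choose $\nu'$ that maximizes $\nu'(\hat T)-\alpha\,\mathrm{KL}(\nu'\|p_{\rm pre})$ to within $1$, among $K$-sub-Gaussian distributions with mean in that cell. The piece $\nu$ is one of the candidates. The mean $M'$ of $\nu'$ satisfies $\|T_{M'}-T_M\|_\infty\le CL\sqrt d$.

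Applying Lemma 4 to both $\nu$ and $\nu'$ gives $\mathbb EJ(\nu')\ge\mathbb EJ(\nu)-o(1)$. By (4), $V_d(S')\ge V_d(S)-2\alpha\eta-o(1)$. Let $\eta\downarrow0$, and then exchange $S$ and $S'$.

**Theorem 3(b).** Use splitting (A). Proposition 2 at $\alpha=0$ and Jensen's inequality give $\mathbb E\mu_W(r)/d\le\Phi_k(\mathbb EQ)+o(1)$. Since $\Phi_k$ is continuous and nondecreasing, (5) gives the first claim.

If $c_p=0$ for $p\le k$, then
$$\xi_{q,k}'(1)=\sum_{p>k}c_p^2\sum_{j=2}^kj\binom pjq^{p-j}(1-q)^j\le k\sum_pc_p^2\big(1-(1-q)^p\big)\le kq\,\xi'(1).$$
By (B1), the two remaining terms of (1) are at most $\sqrt{q\,\xi'(1)}$ and $\sqrt{kq\,\xi'(1)}$. Their sum is concave and nondecreasing, so it dominates $\Phi_k$.

**Theorem 3(c).** Given $(W,G)$, draw $X_1,X_2,\dots$ independently from $\mu_{W,G}$. Put $W_i=(W,X_1,\dots,X_i)$, $\bar G_i=\mathbb E[G\mid W_i]$ and $n=\lceil S/b\rceil$.

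Each $I(G;X_{i+1}\mid W_i)$ is at most $\mathbb E\,\mathrm{KL}(\mu_{W,G}\|\mu_W)\le b$. Hence $I(G;W_n)\le S+nb\le\min(2nb,\,2S+b)$. By Lemma 1 and the orthogonality of martingale increments, some $i<n$ has $\mathbb E|\bar G_{i+1}-\bar G_i|^2\le4b$.

Write $r(x)=\langle G,\varphi(x)\rangle$, where $|\varphi(x)|^2=d\,\xi(1)$ on $\mathbb S$. Then
$$\mathbb E\,r(X_{i+1})=\mathbb E\langle\bar G_{i+1},\varphi(X_{i+1})\rangle\le\mathbb E\langle\bar G_i,\varphi(X_{i+1})\rangle+2\sqrt{bd\,\xi(1)}.$$
The first term on the right is the expected reward of the scheme with weights $W_i$ and distribution $\mathbb E[\mu_{W,G}\mid W_i]$. This scheme has budget $2S+b$. By convexity, its expected divergence from $p_{\rm pre}$ is at most that of $\mu_{W,G}$. ∎

**Proposition 1.** Put $R=\langle x,x'\rangle/d$ and $\mathcal Z=p_{\rm pre}(e^{r/\alpha})$. Under $p_{\rm pre}^{\otimes2}$, the variable $\sqrt d\,R$ is centered and $K$-sub-Gaussian. Choose $\lambda>0$ with $\lambda+\xi(1)/\alpha^2<1/(2K)$. Since $\xi(R)\le\xi(1)R^2$,
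$$\mathbb E\big[\mathcal Z^2\,p_{\rm tar}^{\otimes2}(e^{\lambda dR^2})\big]=(\mathbb E\mathcal Z)^2\,p_{\rm pre}^{\otimes2}\big(e^{d\xi(R)/\alpha^2+\lambda dR^2}\big)\le C(\mathbb E\mathcal Z)^2.$$

The Paley–Zygmund inequality and Gaussian concentration give $\mathbb E\log\mathcal Z=d\xi(1)/(2\alpha^2)-O(\sqrt d)$. This holds on an open interval of $\alpha$. By convexity we may differentiate in $1/\alpha$, which gives the limit of the reward.

Jensen's inequality applied to the display gives $\mathbb E\log p_{\rm tar}^{\otimes2}(e^{\lambda dR^2})=O(\sqrt d)$. Given $G$, draw $X\sim p_{\rm tar}$, and draw $X'$ from $p_{\rm tar}$ conditioned on having the same nearest optimal prototype. Their mutual information given $G$ is at most $\eta d$. The Donsker–Varadhan inequality then gives $\lambda\,\mathbb ER^2\le\eta+o(1)$ for this pair.

Finally, $d\,\mathbb ER$ is the mean squared norm of the conditional mean of $X$ given $G$ and its prototype. So $1-\mathbb E\,\mathrm{Div}_\eta(p_{\rm tar})\le\mathbb ER\le\sqrt{\eta/\lambda}+o(1)$. ∎

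### C.6 Proof of Theorem 4

**Part (a).** We take limits in this order: $d\to\infty$, $\hat f_i\to f_{q_i}$, $n\to\infty$, $\bar q\to1$. The generating function of the Chebyshev polynomials of the second kind gives
$$\mathrm{sc}_q(f_q)=\sqrt{1-\rho^2},\qquad\mathrm{sc}_q(f_q^2)=1,\qquad\mathrm{sc}_q(\lambda f_q^2)=2\rho\sqrt{\xi''(q)}.$$

*Spectrum.* The injective norm of $G_p$ has mean at most $p\sqrt d$ and is $1$-Lipschitz. Summing over $p$, the injective norms of $\nabla^jr$ on $\mathbb B$ are at most $L'd^{1-j/2}$ for $j\le3$, where $L'$ has bounded moments.

As in Subag (2021), for every polynomial $f$,
$$\sup_{m\in\mathbb B}\Big|\tfrac1d\operatorname{tr}f(\nabla^2r(m))-\mathrm{sc}_{|m|^2/d}(f)\Big|\to0\tag{6}$$
in every $L^p$. To prove this, first take $f$ bounded and Lipschitz. At fixed $m$, (B3) shows that the Hessian restricted to $u^\perp$ is a GOE matrix, so Wigner's theorem gives the mean. The normalized trace is $C/d$-Lipschitz in $G$, so a fixed deviation has probability $e^{-\Omega(d^2)}$. A union bound over the cells, with the third-derivative bound inside each cell, gives uniformity. Truncation using $L'$ extends the result to polynomials.

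*Reward.* By (6) and induction, $|M_i|^2/d\to q_i<1$ and $|M_{i+1}-M_i|^2/d\to\Delta$ in every $L^p$. The increments are conditionally centered, so Taylor's theorem gives
$$\tfrac1d\,\mathbb E\big[r(\Pi M_{i+1})-r(\Pi M_i)\big]=\tfrac\Delta2\,\mathrm{sc}_{q_i}(\lambda\hat f_i^2)+O(\Delta^{3/2})+o(1).$$
Since $\rho\le\alpha_\xi/\alpha<1$, we have $1/w(\bar q)=O(1-\bar q)$. Step 4 therefore changes the normalized reward by $O(\sqrt{1-\bar q})$. The limiting reward is
$$\int_0^1\rho\sqrt{\xi''}\,dq=\xi(1)/\alpha.$$

*Divergence.* Put $t(q)=1-1/w(q)$. Given $G$, we can write $Y=\int_0^1\Gamma_t\,dB_t$ for a Brownian motion $B$. On $[t(q_i),t(q_{i+1}))$ the coefficient is
$$\Gamma_t=\Big(\frac\Delta{t(q_{i+1})-t(q_i)}\Big)^{1/2}\hat f_i\big(\nabla^2r(\Pi M_i)\big),$$
and $\Gamma_t=I$ after $t(\bar q)$.

Following Eldan et al. (2020), write $Y=B_1+\int_0^1v_t\,dt$ with $v_t=\int_0^t(1-s)^{-1}(\Gamma_s-I)\,dB_s$. Girsanov's theorem and data processing give
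$$\mathbb E\,\mathrm{KL}(\mu\|\sigma)\le\frac12\int_0^1\mathbb E|v_t|^2dt=\frac12\int_0^1\frac{\mathbb E|\Gamma_t-I|^2}{1-t}\,dt.$$
Divide by $d$ and take the first three limits, using (6). With $a=(1-\bar q)w(\bar q)$, the bound becomes

$$\begin{aligned}\frac12\int_0^{\bar q}w\Big(1-2\sqrt{(1-\rho^2)t'}+t'\Big)dq
&=\frac12\int_0^{\bar q}\Big(w-2(1-q)w'+\frac{w'}w\Big)dq\\
&=\frac{1-a+\log a}2+\int_0^{\bar q}\frac{\rho^2}{2(1-q)}\,dq\ \le\ \frac{\xi(1)}{2\alpha^2}.\end{aligned}$$

So fixed parameters make $\liminf\mathbb EJ(\mu)$ arbitrarily close to $\xi(1)/(2\alpha)$. Jensen's inequality gives $\mathbb EJ(p_{\rm tar})\le\xi(1)/(2\alpha)$. This proves (a).

The argument also shows that $F_\alpha(\zeta)=\zeta(1)/(2\alpha)$ for every mixture $\zeta$ with $\alpha>\alpha_\zeta$. It applies to $\xi_{q,k}$, because
$$(1-t)^2\xi_{q,k}''(t)\le(1-t)^2(1-q)^2\,\xi''\big(q+(1-q)t\big)\le\alpha_\xi^2.$$

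**Part (b).** Fix $q\in(0,1)$ and put
$$I_1=\xi(1)-\xi_{q,\infty}(1)=\int_0^q(1-t)\xi''(t)\,dt,\qquad I_2=-\log(1-q).$$
Then $I_1\le\alpha_\xi^2I_2$. At any KL weight $\alpha'>\alpha_\xi$, Proposition 3 gives $\Psi_\infty(q)\le\xi(1)/(2\alpha')$. Equivalently,
$$F_0\big(\xi(q\,\cdot)\big)\le\frac{I_1}{2\alpha'}+\frac{\alpha'I_2}2.$$
The right side is strictly increasing for $\alpha'>\alpha_\xi$. Taking $\alpha'\in(\alpha_\xi,\alpha)$ shows that the inequality is strict at $\alpha$. Hence $\Psi_\infty(q)<\xi(1)/(2\alpha)=\Psi_\infty(0)$. Now apply Theorem 2 with $k=\infty$ and $W=G$.

**Part (c).** For $q>0$, part (b) gives $\Psi_k(q)\le\Psi_\infty(q)<\xi(1)/(2\alpha)$. At $q=0$,
$$\Psi_k(0)=\sum_{p\le k}\frac{c_p^2}{2\alpha}<\frac{\xi(1)}{2\alpha}.$$
The maximum of $\Psi_k$ is attained, so Theorem 1 yields
$$\liminf_{d\to\infty}\tfrac1d\,\mathbb E\,\mathrm{KL}(\mu_W\|p_{\rm tar})\ \ge\ \frac1\alpha\Big(\frac{\xi(1)}{2\alpha}-\max\Psi_k\Big)>0.\qquad∎$$
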